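\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title{On the Largest Speed-Up of Symmetric Linear Systems by Agent-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delay shared by all the components (agents) of a stable symmetric linear system multiplies its rate of convergence by at most $\ee$. We ask what replaces $\ee$ when every agent has its own constant input delay. Taking the supremum over symmetric Hurwitz matrices of all dimensions, we show that (a) if some agents use one delay and the others use none, the largest speed-up is exactly $2\ee$, (b) with at most $k$ distinct delay values the speed-up is at most $4\pi\ee\cdot26^{k-1}$, and (c) this exponential dependence on $k$ is necessary. In particular, agent-dependent delays are subject to no universal bound. The lower bounds come from a method that removes slow characteristic roots by weakly coupling additional agents to the system. They concern asymptotic rates, and the matrices need not be graph Laplacians. An explicit family with two agents has speed-up tending to $(\ee^2+1)/2$.
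\end{abstract}

\section{Introduction}
We consider the time-delayed system
\begin{equation}\label{eq:sys}
\dot x_i(t)=\sum\nolimits_{j=1}^n A_{ij}\,x_j(t-\tau_i),\qquad i\in\{1,\dots,n\},
\end{equation}
where $A=-L$ is a real symmetric Hurwitz matrix and $\tau_i\ge0$ is the constant input delay of agent $i$. Every agent applies the feedback of the delay free system $\dot x=Ax$, with unchanged gains, after waiting for its own amount of time. The rate of convergence $\rho$ of~\eqref{eq:sys} is the negative of the largest real part of a characteristic root. Without delay it is $\rho_0=\lambda_{\min}(L)$. We call $\rho/\rho_0$ the \emph{speed-up}.

The case $\tau_1=\dots=\tau_n$ is well understood. Qiao and Sipahi~\cite{QS} proved that the speed-up is at most $\ee$ when the spectrum of $A$ is real. Moradian and Kia~\cite{MK} used the Lambert $W$ function to find the range of accelerating delays and, for real spectra, the best delay and the best rate. Their formula reaches $\ee$ only when all eigenvalues coincide. This leaves open whether the bound $\ee$ is due to the symmetry of the system or to the uniformity of the delay. We therefore ask (a) how much can be gained by delaying only some of the agents, (b) whether a bound independent of $n$ holds when $k$ delay values are available, and (c) how the best such bound grows with $k$.

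Other work on acceleration by delay modifies the feedback law, by mixing current and outdated information~\cite{MK2} or by adding several delayed terms~\cite{RS}. There the agents share one law, so the problem splits into one scalar equation per eigenvalue. Agent-dependent input delays have been studied from the viewpoint of stability, see for example~\cite{TL}. For such delays the characteristic equation does not factor in general, and we know of no earlier result on the largest speed-up of~\eqref{eq:sys}.

We answer the three questions, with suprema taken over symmetric Hurwitz matrices of all dimensions. For delays in $\{0,\tau\}$ the supremum of the speed-up is exactly $2\ee$ (Theorem~\ref{thm:partial}). For at most $k$ distinct delays it lies between $\gamma^k$ and $4\pi\ee\cdot26^{k-1}$, where $\gamma>1$ is an absolute constant (Theorem~\ref{thm:k}). For the upper bounds we trap a root behind a contour that it cannot cross. For the lower bounds we exchange a slow non-real root for many faster ones, while preserving symmetry and introducing no new delay value.

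\emph{Notation}: We let $\HH_r=\{s\in\mathbb C\,|\,\re s\ge-r\}$, $f_\tau(s)=s\ee^{s\tau}$ and $\tau_{\max}=\max_i\tau_i$. For matrices, $\|\cdot\|$ is the spectral norm, $\succ$ is the positive definite order, and $\im Z=(Z-Z^*)/2\ii$. The cone generated by a set of complex numbers is the set of their nonnegative linear combinations. Roots and eigenvalues are counted with multiplicity.

\section{A Review of Properties of Characteristic Roots}
A \emph{network} $\NN$ consists of a Hermitian matrix $L$ and delays $\tau_1,\dots,\tau_n$. Its \emph{roots}, which are the characteristic roots of~\eqref{eq:sys}, are the zeros of $\det T(s)$, where
\[
T(s)=L+\diag\big(f_{\tau_i}(s)\big)=L+\sum\nolimits_\tau f_\tau(s)P_\tau .
\]
Here $P_\tau$ is the coordinate projection onto the agents with delay $\tau$. We use the following standard facts.

(P1) Let $r\geq0$. For $s\in\HH_r$ with $|s|\ge(1+\|L\|)\ee^{r\tau_{\max}}$ we have $\|T(s)^{-1}\|\le1$. Hence $\HH_r$ contains finitely many roots. By Rouch\'e's theorem, a small perturbation of $L$ splits each root into nearby roots of the same total multiplicity, and every perturbed root in $\HH_r$ arises in this way from a root in $\HH_r$.

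(P2) Since $T(\bar s)=T(s)^*$, the roots are symmetric about the real axis. There is no real root in $\HH_r$ if and only if $T(x)\succ0$ for all real $x\ge-r$. In that case we call the network \emph{$r$-admissible}. This condition is open and convex in $L$, and it implies $L\succ0$.

(P3) Complex matrices give no additional speed-up. Indeed, if $L=L_1+\ii L_2$ with $L_1,L_2$ real, then the real symmetric matrix $\left[\begin{smallmatrix}L_1&-L_2\\L_2&L_1\end{smallmatrix}\right]$, with the delays repeated, has characteristic matrix similar to $T(s)\oplus T(s)^\top$. It has the same $\rho$ and $\rho_0$. Also, multiplying the delays by $t>0$ and dividing $L$ by $t$ divides both $\rho$ and $\rho_0$ by $t$.

(P4) An \emph{invariant pair}~\cite{Kr} is a pair of matrices $(V,Z)$, with $Z$ square, such that
\begin{equation}\label{eq:pair}
LV+\mathcal F(V,Z)=0,\quad \mathcal F(V,Z)=\sum\nolimits_\tau P_\tau Vf_\tau(Z).
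\end{equation}
For such a pair, $T(s)V=Y(s)(sI-Z)$ with $Y$ entire. If $V$ is injective, completing its columns to a basis shows that the eigenvalues of $Z$ are roots, with at least the same multiplicities. Conversely, every finite set of roots, taken with their full multiplicities, is the spectrum of $Z$ for an invariant pair with the property that $V\ee^{Zt}\xi\equiv0$ only for $\xi=0$~\cite[Ch.~7]{HVL},~\cite{KVL}.

(P5) For a single agent with $L=a>0$ and delay $\tau>0$, a rightmost root is $W_0(-a\tau)/\tau$, where $W_0$ is the principal branch of the Lambert function. In particular $a=1/(\ee\tau)$ gives $\rho=1/\tau$~\cite{MK}. Every value $-x+\ii u$ of $W_0$ satisfies $|u|<\pi$ and $x\le u\cot u\le1$~\cite{Cor}.

\section{Preliminaries and objective statement}
For a finite set $\TT\subset[0,\infty)$, let $\Gamma(\TT)$ be the supremum of $\rho/\rho_0$ over all $n$, all real symmetric $L\succ0$ and all delays $\tau_i\in\TT$. Let
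\[
\Gamma_k=\sup\{\Gamma(\TT)\,|\,\TT\text{ has at most $k$ elements}\}.
\]
By~\cite{QS,MK}, $\Gamma_1=\ee$. Our objective is to compute $\Gamma(\{0,\tau\})$ and to find the growth of $\Gamma_k$. The lemmas of this section are proved in the appendix. The first one is the source of both upper bounds.

\begin{lem}[A contour that traps a root]\label{lem:trap}
Fix delays with $\tau_{\max}=1$, and let $\mathcal S=\{\re s>-r,\ |\im s|<\Omega\}$ with $r>1$ and $\Omega\ge\pi$. Suppose that no point $s\in\partial\mathcal S$ with $\im s>0$, probability vector $p$ and real number $a$ satisfy
\begin{subequations}\label{eq:ray}
\begin{align}
a&=-\sum\nolimits_i p_if_{\tau_i}(s),\label{eq:ray1}\\
a&>\sum\nolimits_i p_i\,x\ee^{-x\tau_i}\quad\text{for all }x\in[0,r].\label{eq:ray2}
\end{align}
\end{subequations}
Then $\rho\le r$ and $\rho\le\ee\,r\rho_0$ for every $L\succ0$.
\end{lem}

For the lower bounds, we fix a finite set $\TT$ that contains $0$, and consider only networks with delays in $\TT$. We normalize the desired rate to $1$ and try to make $\rho_0$ small. From now on \emph{admissible} means $1$-admissible, and a \emph{slow root} is a root in $\HH_1$ with positive imaginary part.

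Let $\UU_0=\{\im s>0,\ \re s<-1\}$. An open set $\UU$ with $\UU_0\subset\UU\subset\{\im s>0\}$ is \emph{removable} if, for every admissible network $\NN$ whose slow roots lie in $\UU$ and every $\epsilon>0$, some network $\NN'$ satisfies
\[
\rho(\NN')>1,\qquad \rho_0(\NN')\le\rho_0(\NN)+\epsilon .
\]
The set $\UU_0$ is removable. So is the union of any chain of removable sets, because a network has finitely many slow roots. By Zorn's lemma we may fix a maximal removable set $\UU$. We call a network \emph{good} if it is admissible and its slow roots lie in $\UU$. We call a delay \emph{tame} if it occurs in a good network. Every network with $\rho>1$ is good. Hence the delay $0$ is tame (take $L=2$), and by (P5) so is every delay in $\TT\cap(0,1)$.

The next lemma says that undelayed agents let us move an invariant pair freely. It is essential that its constants do not depend on the dimension.

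\begin{lem}[Moving an invariant pair]\label{lem:move}
For each $\kappa\ge1$ there are $\delta,K>0$, depending only on $\kappa$ and $\TT$, with the following property. Let $(V,Z)$ be an invariant pair with
\begin{equation}\label{eq:kappa}
\begin{gathered}
\|L\|,\|V\|,\|Z\|\le\kappa,\\
V^*P_0V\succeq I/\kappa,\qquad \im Z\succeq I/\kappa .
\end{gathered}
\end{equation}
If $\|Z'-Z\|\le\delta$, then there is a network with the same delays, a Hermitian matrix $L'$ and an invariant pair $(V',Z')$, such that $\|L'-L\|\le K\|Z'-Z\|$ and~\eqref{eq:kappa} holds for $L',V',Z'$ with $2\kappa$ in place of $\kappa$.
\end{lem}

We call an admissible network \emph{flexible} if its slow roots are the spectrum of $Z$ for an invariant pair with $P_0V$ injective. The following lemma is the main step of our method.

\begin{lem}[Exchanging slow roots]\label{lem:exchange}
If all slow roots of a flexible network lie in the closure of $\UU$, then they lie in $\UU$.
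\end{lem}

Flexibility can be obtained by \emph{padding}. The padded network $\NN^{m,\eta}$ is formed by attaching $m$ new undelayed agents to each agent of $\NN$, with coupling entries $\eta$ and diagonal entries $b_l=l+2$, $l\in\{1,\dots,m\}$. Eliminating the new agents shows that its roots in $\HH_1$ are the zeros of
\begin{equation}\label{eq:pad}
\det\big(T(s)-\eta^2\chi(s)I\big),\quad\chi(s)=\sum\nolimits_{l=1}^m\frac1{s+b_l}.
\end{equation}
Padding does not increase $\rho_0$, because $L$ remains a principal submatrix.

\begin{lem}[Networks with tame delays]\label{lem:cont}
Let $\mathcal K$ be a compact family of admissible networks with one delay vector, all of whose entries are tame. Then there are $m$ and $\eta_0>0$ such that $\NN^{m,\eta}$ is good for all $\NN\in\mathcal K$ and $0<\eta<\eta_0$.
\end{lem}

Let $\mu_\tau=\max_{0\le x\le1}x\ee^{-x\tau}$. Then $\mu_0=1$, and $\mu_\tau\le1/(\ee\tau)$ for $\tau>0$. We can now state the two conclusions of this section that the lower bounds require.

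\begin{thm}[Consequences of tameness]\label{thm:tame}
The following assertions hold.
\begin{itemize}
\item[(a)] If $\tau>0$ is tame, then $\Gamma(\TT)\ge\ee\tau$.
\item[(b)] Let $s\in\HH_1$ with $\im s>0$, and let $\sigma_1,\dots,\sigma_n$ be tame. If $-1$ is interior to the cone generated by the numbers $f_{\sigma_i}(s)+\mu_{\sigma_i}$, then $s\in\UU$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
(a) A single agent with delay $\tau$ and $L=\mu_\tau+\epsilon$ is admissible. By Lemma~\ref{lem:cont}, some padding of it is good. Since $\UU$ is removable, there is a network with $\rho>1$ and $0<\rho_0\le1/(\ee\tau)+2\epsilon$. Apply (P3) and let $\epsilon\to0$.

(b) There is a constant $C$ such that, whenever each $g_i$ is close enough to $f_{\sigma_i}(s)+\mu_{\sigma_i}$, the equation $\sum p_ig_i=-1$ has a solution with $0\le p_i\le C$. To see this, represent $-1+\ii t$ and $-1-\ii t$ in the original cone for a small $t>0$. After the perturbation, $-1$ is a combination of the two resulting sums with coefficients near $1/2$.

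Fix a small $\epsilon>0$ and a large $C'$. The matrices
\[
L=\diag(\mu_{\sigma_i}+\epsilon)+yy^*,\qquad\|y\|\le C',
\]
with delays $\sigma_i$ form a compact admissible family. Take $m$ from Lemma~\ref{lem:cont}, take $\eta>0$ small, and set $g_i=f_{\sigma_i}(s)+\mu_{\sigma_i}+\epsilon-\eta^2\chi(s)$. With $p_i$ as above, let $v_i=\sqrt{p_i}$ and $y_i=-g_iv_i$. Then $\|y\|\le C'$ and $y^*v=1$, so
\[
\big(T(s)-\eta^2\chi(s)I\big)v=\diag(g_i)v+y=0 .
\]
By~\eqref{eq:pad}, $s$ is a slow root of a good network.
\end{IEEEproof}

\section{Effects of agent-dependent delays on the rate of convergence}
We begin with the case in which each agent uses either one given delay or none. Two agents suffice to make delays up to $2$ tame. The limiting equation in the proof is a known neutral equation with a dominant triple root, see~\cite{BMN}. Here we approximate it by a symmetric network.

\begin{lem}[Two agents, one of them delayed]\label{lem:two}
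Let $(\tau_1,\tau_2)=(1,0)$ and
\begin{equation}\label{eq:two}
L=\begin{bmatrix}(4+b)/\ee^{2}&-b/\ee\\-b/\ee&b\end{bmatrix}.
\end{equation}
For every $r\in(0,2)$ we have $\rho>r$ when $b$ is large enough.
\end{lem}
\begin{IEEEproof}
For $b>r$, the roots in $\HH_r$ solve
\[
s\ee^s+\ee^{-2}\Big(4+\frac{bs}{s+b}\Big)=0 .
\]
They satisfy $|s|\ee^{-r}\le\ee^{-2}\big(4+|s|b/(b-r)\big)$, so they stay bounded as $b\to\infty$. Any accumulation point solves $s\ee^s+\ee^{-2}(s+4)=0$. With $y=1+s/2$ this reads $y\cosh y=\sinh y$. If $y\neq0$, the function $u(t)=\sinh(yt)$ has $u(0)=0$ and $u'(1)=u(1)$, and therefore
\[
y^2\int_0^1|u|^2=|u(1)|^2-\int_0^1|u'|^2\le0 .
\]
Thus $y$ is imaginary and $\re s=-2$, which is outside $\HH_r$.
\end{IEEEproof}

\begin{thm}[Largest speed-up when only some agents are delayed]\label{thm:partial}
For every $\tau>0$ we have $\Gamma(\{0,\tau\})=2\ee$.
\end{thm}
\begin{IEEEproof}
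By (P3), the quantity does not depend on $\tau$. Let $\TT=\{0,\tau\}$ with $\tau<2$. Rescaling the network of Lemma~\ref{lem:two} gives one with delays $(\tau,0)$ and $\rho>1$. Hence $\tau$ is tame, and Theorem~\ref{thm:tame}(a) gives $\Gamma(\TT)\ge\ee\tau$. Letting $\tau\to2$ proves the lower bound.

For the upper bound we may assume $\tau=\tau_{\max}=1$. We apply Lemma~\ref{lem:trap} with $r=2$ and $\Omega=\pi$. Suppose that~\eqref{eq:ray} holds, and let $q_0$ and $q_1$ be the total weights of the undelayed and the delayed agents. Then
\begin{equation}\label{eq:q}
-a/s=q_0+q_1\ee^s,\qquad a>2(q_0+q_1\ee^{-2}).
\end{equation}
If $\im s=\pi$, the right side of the equality is real and the left side is not. Otherwise $s=-2+2\ii\vartheta$ with $0<\vartheta<\pi/2$. We multiply the equality in~\eqref{eq:q} by $\ee^{-\ii\vartheta}$ and take real parts, to get
\[
\frac a2\,\frac{\cos\vartheta+\vartheta\sin\vartheta}{1+\vartheta^2}=(q_0+q_1\ee^{-2})\cos\vartheta<\frac a2\cos\vartheta .
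\]
This says $\tan\vartheta<\vartheta$, which is false. Hence $\rho\le2\ee\rho_0$.
\end{IEEEproof}

To go beyond $2\ee$ we need long tame delays. The next lemma provides them with a bounded number of delay values per octave.

\begin{lem}[A geometric grid of tame delays]\label{lem:grid}
There are positive integers $M$ and $l_0$ such that, for every integer $l_1\ge0$, all elements of
\[
\TT=\{0\}\cup\{j2^l\,|\,j,l\in\mathbb Z,\ 1\le j\le2M,\ -l_0\le l\le l_1\}
\]
are tame.
\end{lem}
\begin{IEEEproof}
We choose constants in the following order: $c\in(0,1/4]$ small and $B\ge8$ large, then $M\ge4$ large, then $\Lambda\ge2$ large, and finally $l_0$ with $M2^{-l_0}<1/\Lambda$. None of them depends on $l_1$ or on the delay under consideration.

Each $\sigma\in\TT$ with $\sigma>1/\Lambda$ can be written as
\begin{equation}\label{eq:ju}
\sigma=ju,\quad M<j\le2M,\quad 0,u,\dots,(j-1)u\in\TT .
\end{equation}
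In particular its predecessor in $\TT$ is at least $\sigma M/(M+1)$. Also $\sigma/2\in\TT$ if $\sigma\ge1$.

Delays below $1$ are tame. Let $\tau\in\TT$ with $\tau\ge1$, and assume by induction that all smaller elements of $\TT$ are tame. Set $\psi(s)=(1+s/B)^{1/3}$ and $F_\sigma=f_\sigma+\psi/\sigma$, and consider
\begin{equation}\label{eq:module}
F_\tau(s)F_{\tau/2}(s)=c^2/\tau^2 .
\end{equation}
Steps 1 to 3 show that every solution $s\in\HH_1$ with $\omega=\im s\ge0$ belongs to $\UU$. Step 4 approximates~\eqref{eq:module} by a network. We write $s=-|s|\ee^{-\ii\alpha}$ with $\alpha\in[0,\pi]$, so that
\begin{equation}\label{eq:phase}
f_\sigma(s)=-|f_\sigma(s)|\,\ee^{\ii(\omega\sigma-\alpha)}.
\end{equation}
By~\eqref{eq:module}, there is $\sigma\in\{\tau,\tau/2\}$ for which $z=\sigma s$ satisfies
\begin{equation}\label{eq:near}
|z\ee^z+\psi(s)|\le c .
\end{equation}

\emph{Step 1: location of the solutions.} We claim that
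\begin{equation}\label{eq:loc}
\pi/3<\alpha<\pi/2,\qquad\omega\tau>(1+1/M)\alpha .
\end{equation}
Since $|s|\le2|z|$, inequality~\eqref{eq:near} gives
\[
1/2\le|z|\ee^{\re z}\le2(1+|z|)^{1/3}.
\]
If $|z|$ exceeds an absolute constant, it follows that $-|z|/2<\re z<0$ and $\im z>\pi$, and~\eqref{eq:loc} holds.

Otherwise, by taking $c$ and $1/B$ small, $z$ is as close as we wish to one of finitely many solutions $z_*$ of $z_*\ee^{z_*}=-1$. Such a solution has $\re z_*<0$, since otherwise $|z_*|\le1$ and $\re z_*=-\re\ee^{-z_*}<0$. Its angle $\alpha_*$ satisfies
\[
0<\cos\alpha_*=\frac{\ln|z_*|}{|z_*|}\le\frac1\ee,\qquad\im z_*\in\alpha_*+2\pi\mathbb Z_{\ge0}.
\]
This proves the first part of~\eqref{eq:loc}. It also gives $\omega\tau\ge3\alpha/2$, unless $\sigma=\tau$ and $\im z_*=\alpha_*$. In this last case~\eqref{eq:module} reads
\[
-z\ee^z=\psi(s)-\frac{c^2}{z\ee^{z/2}+2\psi(s)} .
\]
Here $\im\psi(s)\ge0$. The denominator is close to $z_*\ee^{z_*/2}+2$, whose imaginary part is positive because $\arg(z_*\ee^{z_*/2})=\pi-\alpha_*/2$. Hence $\im(-z\ee^z)\ge c_1c^2$ for an absolute constant $c_1>0$. As $|z\ee^z|\le2$ and $\omega\tau-\alpha$ is near $0$, we obtain $\omega\tau-\alpha\ge c_1c^2/2$ from~\eqref{eq:phase}. So~\eqref{eq:loc} holds for large $M$.

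\emph{Step 2: the case $|s|\le\Lambda$.} Let $t=\alpha/\omega>1/\Lambda$, and let $\sigma_-$ and $\sigma_+$ be the nearest elements of $\TT$ strictly below and above $t$. By~\eqref{eq:ju}, $|\sigma_\pm/t-1|\le1/M$. By~\eqref{eq:loc}, $\sigma_+<\tau$, so both are tame. By~\eqref{eq:phase}, the numbers $f_{\sigma_\pm}(s)$ have nonzero imaginary parts of opposite signs. With $y=\omega\sigma_\pm$,
\[
-\sigma_\pm\re f_{\sigma_\pm}(s)=\frac{y}{\sin\alpha}\,\ee^{-y\cot\alpha}\cos(y-\alpha).
\]
For $y=\alpha\in[\pi/3,\pi/2]$ the right side is at least $\ee^{-\pi/(3\sqrt3)}>1/\ee$. By uniform continuity it still exceeds $1/\ee$ for $|y/\alpha-1|\le1/M$, if $M$ is large. Thus both numbers $f_{\sigma_\pm}(s)+\mu_{\sigma_\pm}$ have negative real part, and Theorem~\ref{thm:tame}(b) gives $s\in\UU$.

\emph{Step 3: the case $|s|>\Lambda$.} In this step $o(1)$ refers to $|s|\to\infty$ and is uniform in $\tau$. Since $-1\le\re s<0$, we have $\alpha=\pi/2+o(1)$, $\arg\psi(s)=\pi/6+o(1)$ and $|\psi(s)|\to\infty$. By~\eqref{eq:phase} and~\eqref{eq:near}, $\omega\sigma\equiv2\pi/3+o(1)$ modulo $2\pi$. Write $\sigma=ju$ as in~\eqref{eq:ju}. Then $\omega u\equiv\theta+o(1)$, where
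\[
0<|\theta|<\pi,\qquad j\theta\in2\pi/3+2\pi\mathbb Z .
\]
The delays $hu$ with $0\le h<j$ are tame. For $h\ge1$,
\[
|f_{hu}(s)|\ge|f_\sigma(s)|\ge\frac{|\psi(s)|-c}{\sigma},\qquad\mu_{hu}\le\frac{2M}{\ee\sigma},
\]
while $|f_0(s)|=|s|$ and $\mu_0=1$. So $f_{hu}(s)+\mu_{hu}$ has argument $\pi/2+h\theta+o(1)$ for $0\le h<j$.

Recall that $j\ge5$. If $\theta>0$, then $(j-1)\theta\ge8\pi/15>\pi/2$. The directions $\pi/2+h\theta$ then sweep past $\pi$ in steps smaller than $\pi$, so $-1$ is interior to their cone. If $\theta<0$, then $(j-1)|\theta|\ge16\pi/15>\pi$, and their cone is all of $\mathbb C$. There are finitely many pairs $(j,\theta)$, so for large $\Lambda$ the terms $o(1)$ do not affect these conclusions. Theorem~\ref{thm:tame}(b) again gives $s\in\UU$.

\emph{Step 4: realization.} We have the Stieltjes representation
\[
\psi(s)=1+\int_B^\infty\frac{s\,w(b)}{s+b}\,db,\quad w(b)=\frac{\sqrt3}{2\pi b}\Big(\frac bB-1\Big)^{1/3}.
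\]
Define $\psi_N$ by integrating only over $[B,N]$ and replacing $s+b$ with $s+\lceil Nb\rceil/N$. Then $\psi_N\to\psi$ locally uniformly on $\HH_1$. Also $\psi_N(s)/s\to0$ as $|s|\to\infty$ in $\HH_1$, uniformly in $N$, because $|s+b|\ge(|s|+b)/2$ for $b\geq 8$. Finally,
\[
\psi_N(s)=a_N-\sum\nolimits_l\frac{d_l}{s+\beta_l}
\]
is a finite sum with $d_l>0$ and $\beta_l\ge B$.

Take two agents with delays $\sigma=\tau$ and $\sigma=\tau/2$, diagonal entries $a_N/\sigma$ and mutual coupling $c/\tau$. To each of them attach, for every $l$, an undelayed agent with diagonal entry $\beta_l$ and coupling $\sqrt{d_l/\sigma}$. The roots of this network in $\HH_1$ solve~\eqref{eq:module} with $\psi_N$ in place of $\psi$. As $N\to\infty$ they stay bounded and accumulate only at solutions of~\eqref{eq:module} in $\HH_1$. These lie in the open set formed by $\UU$ and its mirror image. Hence the network is good for large $N$, and $\tau$ is tame.
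\end{IEEEproof}

\begin{thm}[Largest speed-up with $k$ distinct delays]\label{thm:k}
There is an absolute constant $\gamma>1$ such that
\[
\gamma^k\le\Gamma_k\le4\pi\ee\cdot26^{k-1}\qquad\text{for all }k\ge1 .
\]
\end{thm}
\begin{IEEEproof}
The set in Lemma~\ref{lem:grid} has at most $2M(l_0+l_1+1)+1$ elements, and Theorem~\ref{thm:tame}(a) gives $\Gamma(\TT)\ge\ee M2^{l_1+1}$. Therefore $\liminf_k\Gamma_k^{1/k}\ge2^{1/(2M)}$. Together with $\Gamma_k\ge\ee$, this proves the lower bound.

For the upper bound, normalize $\tau_{\max}=1$. By Dirichlet's approximation theorem, applied to the other $k-1$ delay values, there is an integer $1\le q\le26^{k-1}$ such that every $q\tau_i$ is within $1/26$ of an integer. We apply Lemma~\ref{lem:trap} with $r=\Omega=4\pi q$. Every $r\tau_i$ is within $1/2$ of a multiple of $4\pi$. So each delay is either \emph{short}, $r\tau_i\le1/2$, or \emph{long}, $r\tau_i\ge12$. Suppose that~\eqref{eq:ray} holds, and note that $a>0$.

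If $\im s=r$, then $\arg s\in(0,3\pi/4]$, and each $f_{\tau_i}(s)$ has argument within $1/2$ of $\arg s$. The same is true of their convex combinations, which contradicts~\eqref{eq:ray1}.

Otherwise $s=-r+\ii\omega$ with $0<\omega<r$. Let
\[
S=\sum_{\text{short}}p_ir\ee^{-r\tau_i},\qquad E=\sum_{\text{long}}p_ir\ee^{-r\tau_i}(1+r\tau_i).
\]
Since $(1+y)\ee^{-y/2}\le13\ee^{-6}$ for $y\ge12$, condition~\eqref{eq:ray2} at $x=r/2$ gives $E\le26\ee^{-6}a<0.07a$. The imaginary part of~\eqref{eq:ray1} gives
\[
\sum\nolimits_i p_ir\ee^{-r\tau_i}\Big(\cos\omega\tau_i-\frac r\omega\sin\omega\tau_i\Big)=0 .
\]
The bracket is at least $\cos\frac12-\frac12>\frac13$ for short delays, and has modulus at most $1+r\tau_i$ for long ones. Hence $S\le3E$. Now~\eqref{eq:ray1} and $|s|\le\sqrt2\,r$ yield $a\le\sqrt2(S+E)<0.4a$, a contradiction. Lemma~\ref{lem:trap} gives $\rho\le4\pi\ee\,q\rho_0$.
\end{IEEEproof}

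\begin{rem}[A common delay and a complex spectrum]
In~\cite{MK} it is conjectured that, for a common delay $\tau$, the bound $\ee$ holds for every Hurwitz matrix. This has a short proof. Let $\alpha_1$ be a rightmost eigenvalue and $W_0(\alpha_1\tau)=-x+\ii u$. If $\rho>0$, then $0<\rho\tau\le x\le u\cot u\le1$ by (P5), so $|u|<\pi/2$ and
\[
\rho_0\tau=\ee^{-x}(x\cos u+u\sin u)\ge\frac{x\ee^{-x}}{\cos u}\ge\frac{\rho\tau}{\ee}.
\]
The bound $\ee$ thus survives the loss of symmetry, while by Theorem~\ref{thm:k} no constant bound survives the loss of uniformity.
\end{rem}

\section{Demonstrative example}
Consider the matrix~\eqref{eq:two}. Its determinant is $4b/\ee^2$ and its trace is $b+(4+b)/\ee^2$. As $b\to\infty$, its eigenvalues therefore satisfy
\[
\rho_0=\lambda_1\to\frac4{\ee^2+1}\approx0.477,\qquad\lambda_2\to\infty .
\]
If both agents use the same delay, the best speed-up is, by the formula of~\cite{MK},
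\[
\exp\bigg(\frac{\arccos(\lambda_1/\lambda_2)}{\sqrt{(\lambda_2/\lambda_1)^2-1}}\bigg),
\]
which tends to $1$. Now let the first agent use the delay $1$ and the second use none. Lemma~\ref{lem:two}, together with the bound $\rho\le2$ that Lemma~\ref{lem:trap} provides in the proof of Theorem~\ref{thm:partial}, shows that $\rho\to2$. Hence
\[
\frac\rho{\rho_0}\to\frac{\ee^2+1}2\approx4.19 .
\]
On this family a common delay gains almost nothing, whereas delaying one agent exceeds $\ee\approx2.72$. By Theorem~\ref{thm:partial}, larger networks with the same two delay values approach $2\ee\approx5.44$.

\section{Conclusion and future work}
Over symmetric Hurwitz matrices of arbitrary dimension, leaving some agents undelayed doubles the largest speed-up obtainable from one delay, and the largest speed-up with $k$ distinct delays grows exponentially in $k$. We have not determined the base of this growth. Our lower bounds concern the asymptotic rate only, and give no estimate of the number of agents, the size of transients or the sensitivity to parameter errors. It remains open how much of the speed-up is retained when these quantities are constrained, or when $L$ is required to be a graph Laplacian, as in average consensus.

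\appendix
Three earlier ideas enter the proofs below. The last step of Lemma~\ref{lem:move} is the classical Hermitian solution of a linear matrix equation~\cite{KM}; see~\cite{GA} for structure-preserving eigenvalue assignment for matrices. Lemma~\ref{lem:exchange} uses an explicit instance of the fact that limits of nilpotent operators can have nonzero spectrum, see~\cite{He}. Moving the roots of a delay equation in small steps is the principle of continuous pole placement~\cite{Mi}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:trap}]
Suppose that an $r$-admissible network has a root $s$ with unit null vector $v$. Then~\eqref{eq:ray} holds with $p_i=|v_i|^2$ and $a=v^*Lv$. By the hypothesis and (P2), no $r$-admissible network with the given delays has a root on $\partial\mathcal S$. These networks form a convex set, so by (P1) they all have the same number of roots in $\mathcal S$. One of them is $L=(r+1)I$, which has the root $W_0(-r-1)\in\mathcal S$ by (P5). A network with $\rho>r$ would be $r$-admissible and have no root in $\mathcal S$. Hence $\rho\le r$.

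If $0<x<\rho$, then (P2) gives $L\succ\diag(x\ee^{-x\tau_i})\succeq x\ee^{-x}I$. Letting $x\to\min\{\rho,1\}$ yields $\rho/\rho_0\le\ee\max\{1,\rho\}\le\ee r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:move}]
Let $\epsilon=\|Z'-Z\|$ be small. All implied constants depend only on $\kappa$ and $\TT$. By~\eqref{eq:pair}, $V^*\mathcal F(V,Z)$ is Hermitian, so
\[
E=\im\big(V^*\mathcal F(V,Z')\big)=O(\epsilon).
\]
As $\im Z'\succeq I/(2\kappa)$, we have $\|\ee^{\ii Z't}\|\le\ee^{-t/(2\kappa)}$ for $t\ge0$. The Hermitian matrix
\[
X=-2\int_0^\infty(\ee^{\ii Z't})^*E\,\ee^{\ii Z't}\,dt=O(\epsilon)
\]
solves the Lyapunov equation $\im(XZ')=-E$. Let $Q=V^*P_0V$ and
\begin{align*}
J&=Q^{-1/2}(I+Q^{-1/2}XQ^{-1/2})^{1/2}Q^{1/2},\\
V'&=(I-P_0)V+P_0VJ=V+O(\epsilon).
\end{align*}
Then $V'^*P_0V'=Q+X$, and $P_\tau V'=P_\tau V$ for $\tau>0$. Since $f_0(Z')=Z'$, the matrix
\[
V'^*\mathcal F(V',Z')=V^*\mathcal F(V,Z')+XZ'
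\]
is Hermitian. Consequently the residual $R=LV'+\mathcal F(V',Z')$ is $O(\epsilon)$ and $V'^*R$ is Hermitian. With $Y=(V'^*V')^{-1}V'^*$, set
\[
\Delta=-RY-Y^*R^*+Y^*V'^*RY .
\]
This matrix is Hermitian, is $O(\epsilon)$, and satisfies $\Delta V'=-R$. So $L'=L+\Delta$ has the required properties if $\delta$ is small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exchange}]
Let $\mathcal H$ be the flexible network, with matrix $L$, slow roots $z_1,\dots,z_m$ and invariant pair $(V,Z)$. Replacing the pair by $(VS,S^{-1}ZS)$, we may assume that $Z$ is upper triangular with small off-diagonal entries. Then $\im Z\succ0$, and~\eqref{eq:kappa} holds for some $\kappa$. Take $\delta$ and $K$ from Lemma~\ref{lem:move}.

Choose $1<r_1<r_2$ so that $\mathcal H$ has no root with $-r_2\le\re s<-1$. Let $\beta$ bound $\|T_{\mathcal H}^{-1}\|$ on the strip $\Sigma=\{-r_2\le\re s\le-r_1\}$. Fix $c>0$ such that $9c\le\delta$, $9cK\beta\le1/2$, and the discs of radius $3c$ about the $z_j$ lie in $\{\re s>-r_1,\ \im s>0\}$. Let $D_j$ be the open disc of radius $c$ about $z_j$, and choose $u_j\in D_j\cap\UU$.

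By maximality it suffices to show that $\UU'=\UU\cup\bigcup_jD_j$ is removable. Let $\NN$ be admissible with slow roots in $\UU'$, not all of them in $\UU$. We construct an admissible network with slow roots in $\UU'$, fewer of them outside $\UU$, and $\rho_0$ larger by an arbitrarily small amount at most. Induction and the removability of $\UU$ then complete the proof.

We first replace $\NN$ by $\NN^{1,\eta}$ with small $\eta>0$. By (P1) this preserves admissibility, keeps the slow roots in $\UU'$, and does not increase the number outside $\UU$. If none remains outside, we are done. Otherwise let $s_0\in D_h\setminus\UU$ be a slow root, with null vector $v$. The padding ensures $P_0v\ne0$. Put $d=s_0-u_h$, so that $|d|<2c$.

\emph{Step 1: an auxiliary network.} For $N\ge2$ let $C$ be the companion matrix of
\[
q(y)=\frac{y^N-2^{-N}}{y-1/2}=\sum\nolimits_{j=0}^{N-1}2^{-j}y^{N-1-j},
\]
with ones on the superdiagonal. Then $\|C\|\le2$ and, for the coordinate vectors $e_j$, we have $e_1^\top(yI-C)^{-1}e_{N-1}=1/q(y)$.

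The direct sum of $N-1$ copies of $\mathcal H$ has the invariant pair $(V\otimes I,Z\otimes I)$, with the same $\kappa$. In $Z\otimes I$, replace the diagonal block $z_jI$ by $u_jI$ for $j\ne h$, and the block $z_hI$ by $u_hI+2dC$. The resulting matrix $Z_N$ is within $9c$ of $Z\otimes I$. Lemma~\ref{lem:move} gives a network $\mathcal H_N$, with matrix $L_N$ and invariant pair $(V_N,Z_N)$.

Along the segment from $L\otimes I$ to $L_N$ we have $\|T^{-1}\|\le2\beta$ on $\Sigma$. So $\mathcal H_N$ has exactly $2m(N-1)$ roots to the right of $\Sigma$. By (P4), these are the eigenvalues of $Z_N$ and their conjugates.

\emph{Step 2: an exponentially weak coupling.} The network $\NN\oplus\mathcal H_N$ has the invariant pair $(v\oplus V_N,s_0\oplus Z_N)$, which satisfies~\eqref{eq:kappa} with a constant independent of $N$. If we group the first coordinate with the $h$th block, then $s_0\oplus Z_N$ is block triangular and has the diagonal block $u_hI+2d(\frac12\oplus C)$. Its eigenvalues are
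\begin{equation}\label{eq:polygon}
u_h+d\,\ee^{2\pi\ii l/N},\qquad l\in\{0,\dots,N-1\}.
\end{equation}
Form $Z_N'$ by replacing $\frac12\oplus C$ with
\[
\begin{bmatrix}1/2&2^{-N/2}e_1^\top\\-2^{-N/2}e_{N-1}&C\end{bmatrix}.
\]
The characteristic polynomial of this matrix is $(y-\frac12)q(y)+2^{-N}=y^N$. Thus the $N$ eigenvalues~\eqref{eq:polygon} collapse to $u_h$, and all eigenvalues of $Z_N'$ lie in $\UU$. For large $N$, Lemma~\ref{lem:move} gives a network $\NN_N$ that has them among its roots. Its matrix differs from that of $\NN\oplus\mathcal H_N$ by $\Delta_N=O(2^{-N/2})$. In particular,
\[
\rho_0(\NN_N)\le\rho_0(\NN)+O(2^{-N/2}).
\]

\emph{Step 3: the remaining roots.} Choose $r\in[r_1,r_2]$ so that $\NN$ has no root with real part $-r$. By (P1), a fixed domain $\mathcal D=\{\re s>-r,\ |s|<\Lambda\}$ contains all roots in $\HH_r$ of $\NN\oplus\mathcal H_N$ and of $\NN_N$. Let $T$ be the characteristic matrix of $\NN\oplus\mathcal H_N$. On $\partial\mathcal D$, $\|T^{-1}\|$ is bounded independently of $N$, and the dimension is $O(N)$. Hence
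\[
\frac{\det(T+\Delta_N)}{\det T}=1+O(N2^{-N/2})\quad\text{on }\partial\mathcal D .
\]
So the two networks have equally many roots in $\mathcal D$. For each fixed $j\ge1$, the sums of the $j$th powers of these roots differ by
\[
-\frac j{2\pi\ii}\oint_{\partial\mathcal D}s^{j-1}\log\frac{\det(T+\Delta_N)}{\det T}\,ds\longrightarrow0 .
\]

The roots of $\NN\oplus\mathcal H_N$ in $\mathcal D$ are the eigenvalues of $s_0\oplus Z_N$, their conjugates, and a list $w_1,\dots,w_p$ independent of $N$. This list consists of the roots of $\NN$ in $\mathcal D$, with one copy each of $s_0$ and $\bar s_0$ deleted. The roots of $\NN_N$ in $\mathcal D$ are the eigenvalues of $Z_N'$, their conjugates, and $p$ further roots. For $j<N$, the $j$th powers of the points~\eqref{eq:polygon} add up to $Nu_h^j$, so the collapse leaves these power sums unchanged. Therefore the first $p$ power sums of the further roots converge to those of $w_1,\dots,w_p$. By Newton's identities, the further roots converge to $w_1,\dots,w_p$.

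The sets $\UU$ and $\UU'$ are open, and no $w_i$ is a real point of $\HH_1$. For large $N$, the network $\NN_N$ is thus admissible, its slow roots lie in $\UU'$, and fewer of them lie outside $\UU$ than for $\NN$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cont}]
For each agent of the family $\mathcal K$, choose a good network that contains its delay. Their direct sum $\mathcal G$ is good. For $\NN\in\mathcal K$, add isolated agents with diagonal entry $2$ to obtain an admissible network $\tilde\NN$ with the delay vector of $\mathcal G$. By (P2), the segments from $\mathcal G$ to the networks $\tilde\NN$ form a compact admissible family $\mathcal K'$.

By (P1) and compactness, some $m\geq1$ bounds the number of slow roots on $\mathcal K'$. For the same reasons there is $\eta_0>0$ such that, for $0<\eta<\eta_0$, the padding of every member of $\mathcal K'$ is admissible with at most $m$ slow roots, and $\mathcal G^{m,\eta}$ is good.

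We claim that these padded networks are flexible. Let $(V,Z)$ be the pair that (P4) associates with the slow roots, so that $Z$ has size at most $m$. Let $V_i$ be the row of an original agent. By~\eqref{eq:pair}, the row of its $l$th attached agent is $-\eta V_i(Z+b_lI)^{-1}$. The linear combinations of these $m$ resolvents are the matrices $g(Z)\prod_l(Z+b_lI)^{-1}$, with $g$ a polynomial of degree less than $m$. By the Cayley--Hamilton theorem, they include every polynomial in $Z$. Hence $P_0V\xi=0$ implies $V_i\,g(Z)\xi=0$ for all $i$ and all polynomials $g$. The same then holds for the attached rows. Thus $V\ee^{Zt}\xi\equiv0$, so $\xi=0$, which proves the claim.

Now follow the padded segment from $\mathcal G^{m,\eta}$ to $\tilde\NN^{m,\eta}$. The good networks on it form an open subset, by (P1). They also form a closed subset. Indeed, each slow root of a limit of good networks is a limit of roots in the upper half-plane. Each of these roots is either slow or in $\UU_0$, and so lies in $\UU$. Lemma~\ref{lem:exchange} then shows that the limit network is good. By connectedness $\tilde\NN^{m,\eta}$ is good, and so is its direct summand $\NN^{m,\eta}$.
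\end{IEEEproof}

\end{document}
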